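# A SHORT PROOF OF THE ASYMPTOTIC MINIMAX CHARACTER OF THE SAMPLE DISTRIBUTION FUNCTION IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** Kiefer and Wolfowitz [2] proved that the sample distribution function (d.f.) of $n$ random $m$-vectors is asymptotically minimax when the loss is a continuous, nonnegative, nondecreasing function of the normalized maximum deviation, not identically zero and subject to an integrability condition. We give a short proof of this result, stated as Theorem 1 in Section 1, under the same hypotheses. One Taylor expansion (Section 2) shows that the sampling error under an arbitrary d.f. and the a posteriori error under a Dirichlet prior (Section 3) can both be replaced by the same normal vector. For weight functions with three bounded continuous derivatives, it follows that the maximum risk of the sample d.f. exceeds the minimax risk by $O(n^{-1/6}(\log n)^{3/2})$ (Section 4). Truncation and smoothing then give Theorem 1 (Section 5).

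## 1. Introduction and preliminaries.

Dvoretzky, Kiefer and Wolfowitz [1] established the asymptotic minimax character of the sample d.f. on the line. In dimension $m>1$ its risk is no longer constant over continuous d.f.'s, so the worst d.f. may change with $n$. The proof in [2] meets this difficulty by producing a d.f. which is nearly the worst for all large $n$. For this it uses the limit theory and oscillation estimates of [3], seven lemmas on uniform convergence within a special class of d.f.'s, a multinomial theorem from [1], and a further argument to remove the restriction to that class.

A later approach to the lower bound, through limits of experiments and abstract Wiener spaces, is due to Millar [4]. The shortest derivation of the full theorem that we know from the literature combines a local asymptotic minimax theorem in a Banach space ([5], Section 3.11) with a Donsker theorem that is uniform in the underlying distribution ([6]; [5], Section 2.8). The difficulty is then carried by those two theorems. The first rests on the theory of Gaussian limit experiments, and the second on entropy bounds and chaining.

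The proof below needs neither. We hold $n$ fixed, take any d.f. $F$, and construct a prior whose Bayes risk is almost as large as the risk of the sample d.f. at $F$. The error does not depend on $F$, so the location of the worst d.f. is irrelevant. Two observations keep the argument short. First, on a grid of mesh $1/n$ the discretization error is negligible by monotonicity alone. This grid has $n^m$ points, but Lindeberg's replacement argument for a maximum costs only a power of the logarithm of that number. Second, a centered Dirichlet vector of integer total weight is, up to an independent scalar factor, a sum of independent vectors with exactly the multinomial covariance. The same replacement argument therefore also treats the posterior. No limiting process, equicontinuity estimate, compactness argument or likelihood expansion is needed.

The separate devices are known. The combination of a grid, a Bayes argument and Anderson's inequality comes from [1] and [2]. Lemma 1, which we prove in full, is a vector form of Chatterjee's use of Lindeberg's method with a smoothed maximum [7]. Direct normal approximation of suprema of empirical processes is developed in [8] and [9]. Conjugate priors were used by Phadia [10] for minimax estimation of a d.f. under quadratic losses. For the gamma representation as a route to normality of Dirichlet posteriors, see [11] and [12]. Our contribution is to combine these devices into a comparison of risks at a fixed sample size.

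Let $\mathfrak F$ be the class of all d.f.'s on $R^m$, let $\mathfrak F^c$ consist of the continuous ones, and let $\mathfrak F^*$ consist of those whose one-dimensional marginals are uniform on $[0,1]$. Inequalities between vectors, and the minimum $y\wedge z$, are taken coordinatewise. For independent observations $Z_1,\dots,Z_n$ with d.f. $F$, put

$$S_n(z)=n^{-1}\sum_{i=1}^n 1\{Z_i\le z\},\qquad D_n=\sup_z|S_n(z)-F(z)|.$$

A procedure $\phi$ uses the sample, and possibly a randomization, to select a real function $g$ on $R^m$. The values $g(z)$ are to be random variables, and $g$ need not be a d.f. For a nonnegative nondecreasing weight function $W$ on $[0,\infty)$, define

$$\rho_n(W)=\sup_{F\in\mathfrak F}E_FW(n^{1/2}D_n),\qquad R_n(W)=\inf_\phi\sup_{F\in\mathfrak F^c}E_{F,\phi}W\big(n^{1/2}\sup_z|g(z)-F(z)|\big).$$

The sample d.f. is *asymptotically minimax* relative to a class of d.f.'s if the ratio of its maximum risk over that class to the minimax risk over that class tends to 1. For $\mathfrak F$, and also for $\mathfrak F^c$, both of these risks lie between $R_n(W)$ and $\rho_n(W)$.

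As in [2], the growth allowed to $W$ is expressed through positive constants $K$ and $c$ for which

$$P_F\{n^{1/2}D_n\ge r\}\le Ke^{-cr^2}\qquad(n\ge1,\ r\ge0,\ F\in\mathfrak F^*).\tag{1.1}$$

Any such pair may be used. Their existence is shown in [3] and again in Section 6.

**THEOREM 1.** *Fix $m$, and let $K,c$ satisfy (1.1). Let $W$ be continuous, nonnegative, nondecreasing and not identically zero, with*

$$\int_0^\infty rW(r)e^{-cr^2}\,dr<\infty.\tag{1.2}$$

*Then $\rho_n(W)/R_n(W)\to1$. In particular, the sample d.f. is asymptotically minimax relative to $\mathfrak F$ and relative to $\mathfrak F^c$.*

Let $\mathcal W$ be the class of nonnegative nondecreasing functions $w$ on $[0,\infty)$ whose first three derivatives are continuous and at most 1 in absolute value. It contains $w(r)=r$. Throughout, $C$ denotes an absolute constant which may change from line to line. We deduce Theorem 1 from the following inequality, whose proof makes no use of (1.1).

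**THEOREM 2.** *For $w\in\mathcal W$, $m\ge1$ and $n\ge2$,*

$$0\le\rho_n(w)-R_n(w)\le C\,(m\log n)^{3/2}\,n^{-1/6}.\tag{1.3}$$

Write $\|x\|$ for the largest absolute value of a component of a vector $x$. We shall use three classical facts.

A. (Anderson [13].) A centered normal law gives a symmetric convex set at least as much probability as it gives any translate of that set. Hence, for a centered normal vector $G$, a fixed vector $t$, and $w\in\mathcal W$,

$$Ew(\|G-t\|)\ge Ew(\|G\|).\tag{1.4}$$

The case of singular covariance follows by adding independent normal noise and letting its variance tend to zero.

B. (See [14].) Let $\gamma_u$ be finitely many independent gamma variables with scale 1 and shapes $\alpha_u\ge0$, not all zero. Shape zero means $\gamma_u=0$. The mean and variance of $\gamma_u$ both equal $\alpha_u$. The sum $\tau=\sum\gamma_u$ is gamma with shape $\sum\alpha_u$ and is independent of $(\gamma_u/\tau)$. The law of the latter vector is the Dirichlet law with parameters $(\alpha_u)$, and its mean is $(\alpha_u/\sum\alpha_v)$. If this law is the prior for multinomial probabilities and the counts $(n_u)$ are observed, the posterior is Dirichlet with parameters $(\alpha_u+n_u)$.

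C. (The probability integral transformation; see [15].) Let $Z=(\zeta_1,\dots,\zeta_m)$ have marginals $F_j$, and let $V$ be independent of $Z$ and uniform on $[0,1]$. Then $U_j=(1-V)F_j(\zeta_j-)+VF_j(\zeta_j)$ is uniform, and $\zeta_j=\inf\{x:F_j(x)\ge U_j\}$ almost surely. Thus, almost surely and for all $z$, we have $Z\le z$ if and only if $U\le(F_1(z_1),\dots,F_m(z_m))$. Transforming each observation in this way cannot decrease $D_n$. The supremum defining $\rho_n$ may therefore be restricted to $\mathfrak F^*$.

## 2. Normal approximation for the largest component of a sum.

This section contains the one analytic estimate of the paper. The idea is to smooth the maximum and then exchange the summands for normal ones, one at a time.

Let $d\ge2$ and put $L=(\log2d)^{3/2}\ge1$. If $G$ is a centered normal $d$-vector with variances at most 1, then $P\{\|G\|>r\}\le2de^{-r^2/2}$. Hence $P\{\|G\|>(2\log 2d)^{1/2}+s\}\le e^{-s^2/2}$ for $s\ge0$, and so

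$$E\|G\|+E\|G\|^3\le CL.\tag{2.1}$$

**LEMMA 1.** *Let $G$ be as above. Let $X_1,\dots,X_k$ be independent, identically distributed, centered $d$-vectors with $E\|X_1\|^3\le6$. Suppose that corresponding entries of the covariance matrices of $X_1$ and $G$ differ by at most $\Delta$. Then, for $w\in\mathcal W$ and $t\in R^d$,*

$$\Big|Ew\Big(\Big\|k^{-1/2}\sum_{i=1}^kX_i-t\Big\|\Big)-Ew(\|G-t\|)\Big|\le C\,(Lk^{-1/6}+\Delta k^{1/6}).\tag{2.2}$$

PROOF. Identify each $x\in R^d$ with $(x,-x)\in R^{2d}$. This changes neither norms nor $\Delta$, and it makes the norm equal to the largest component. Put $\beta=k^{1/6}$ and

$$h(x)=\beta^{-1}\log\sum_{j=1}^{2d}e^{\beta x_j},\qquad f=w\circ h.$$

On the vectors under consideration, $\|x\|<h(x)\le\|x\|+\beta^{-1}\log2d$. Replacing $w(\|\cdot\|)$ by $f$ therefore changes each expectation in (2.2) by at most $L/\beta$.

The derivatives $\pi_j=\partial_jh$ are positive, sum to 1, and satisfy $\partial_l\pi_j=\beta\pi_j(\delta_{jl}-\pi_l)$. Hence the sums of the absolute values of all partial derivatives of $h$ of orders 1, 2 and 3 are at most $1$, $2\beta$ and $6\beta^2$ respectively. By the chain rule,

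$$\sum_{j,l}|\partial_j\partial_lf|\le1+2\beta\le3\beta,\qquad\sum_{j,l,s}|\partial_j\partial_l\partial_sf|\le1+6\beta+6\beta^2\le13\beta^2.$$

Expand $f$ to second order about a fixed point $x$. The linear terms have mean zero, so

$$|Ef(x+k^{-1/2}X_1)-Ef(x+k^{-1/2}G)|\le\frac{3\beta\Delta}{2k}+\frac{13\beta^2}{6k^{3/2}}\big(E\|X_1\|^3+E\|G\|^3\big).\tag{2.3}$$

Now $G$ has the law of $k^{-1/2}\sum G_i$, where $G_1,\dots,G_k$ are copies of $G$ independent of each other and of the $X_i$. Replace $X_i$ by $G_i$ for $i=1,\dots,k$ in turn, each time applying (2.3) conditionally on the other summands. By (2.1), the total change is at most $C(\beta\Delta+\beta^2Lk^{-1/2})$. Since $\beta=k^{1/6}$, this proves (2.2). ∎

## 3. The Dirichlet result.

We next put Dirichlet laws into a form to which Lemma 1 applies. Fix $n\ge2$ and let $A=\{1/n,2/n,\dots,1\}^m$, so that from now on $d=n^m$. A function on $R^m$ will be regarded as the $d$-vector of its values on $A$. In particular, $\|g\|=\max_{z\in A}|g(z)|$. The cells $B_u=\prod_j(u_j-1/n,\,u_j]$, $u\in A$, partition $(0,1]^m$.

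Let $Q$ be the d.f. of a law on $(0,1]^m$, and let $q_u$ be the mass it gives to $B_u$. If $Z$ has d.f. $Q$, the vector $(1\{Z\le z\})_{z\in A}$ has covariance matrix

$$\Sigma_Q(y,z)=Q(y\wedge z)-Q(y)Q(z).\tag{3.1}$$

For a positive integer $k$, let $\mathcal D(k,Q)$ be the law of the random d.f. $H$ whose cell masses are Dirichlet with parameters $(kq_u)$, each mass being spread uniformly over its cell. Thus $H\in\mathfrak F^c$, and $EH=Q$ on $A$.

**LEMMA 2.** *One can construct $H$ with law $\mathcal D(k,Q)$, and a gamma variable $\tau$ of shape $k$ independent of $H$, so that*

$$\tau\,(H-Q)=X_1+\dots+X_k\quad\text{on }A,\tag{3.2}$$

*where the $X_i$ are independent, identically distributed and centered, with covariance $\Sigma_Q$ and $E\|X_i\|^3\le6$. Moreover,*

$$E\|H-Q\|\le CLk^{-1/2}.\tag{3.3}$$

PROOF. Take independent gamma variables $\gamma_{iu}$ of shape $q_u$, for $1\le i\le k$ and $u\in A$. Let $\tau$ be their total, let $H$ have cell masses $\sum_i\gamma_{iu}/\tau$, and put

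$$X_i(z)=\sum_{u\in A}\gamma_{iu}\,\big(1\{u\le z\}-Q(z)\big),\qquad z\in A.$$

Then (3.2) is an identity, and fact B gives the required joint law of $H$ and $\tau$. Since $\gamma_{iu}$ has mean and variance $q_u$, the vector $X_i$ has mean zero and covariance $\Sigma_Q$. Also $\|X_i\|\le\sum_u\gamma_{iu}$, and this sum is a standard exponential variable, whose third moment is 6.

Finally, let $G$ be centered normal with covariance $\Sigma_Q$. Apply Lemma 1 with $w(r)=r$, $t=0$ and $\Delta=0$. By (2.1) and the independence of $\tau$ and $H$,

$$k^{1/2}E\|H-Q\|=E\Big\|k^{-1/2}\sum X_i\Big\|\le E\|G\|+CL\le CL.\qquad∎$$

## 4. Proof of Theorem 2.

Fix $F\in\mathfrak F^*$, and let $G$ be centered normal with covariance $\Sigma_F$. We show that, apart from a small error, $Ew(\|G\|)$ is both an upper bound for the risk of $S_n$ at $F$ and a lower bound for $R_n(w)$. There are three steps.

**1.** *The risk of the sample d.f.* Given $z\in[0,1]^m$, round its coordinates down and up to multiples of $1/n$, obtaining $u\le z\le v$. Since the marginals are uniform, $F(v)-F(u)\le m/n$. Both $S_n$ and $F$ are monotone, and almost surely both vanish at all points with a zero coordinate. Hence

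$$D_n\le\|S_n-F\|+m/n.$$

Apply Lemma 1 to $X_i(z)=1\{Z_i\le z\}-F(z)$, with $k=n$, $t=0$ and $\Delta=0$. As $m\le CL$, we obtain

$$E_Fw(n^{1/2}D_n)\le Ew(\|G\|)+CLn^{-1/6}.\tag{4.1}$$

**2.** *The a posteriori risk.* Put $a=\lceil n^{2/3}\rceil$ and $N=n+a$, so that $n<N\le2n$. Draw the unknown d.f. $H$ from the prior $\mathcal D(a,F)$, draw the sample from $H$, and let an arbitrary procedure select $g$. Given the sample, $g$ is independent of $H$. By fact B, the conditional law of $H$ given the sample and $g$ is therefore $\mathcal D(N,Q)$, where

$$Q=(aF+nS_n)/N.$$

Write $E'$ for expectation under this conditional law, realized as in Lemma 2, and put

$$Y=N^{-1/2}\tau(H-Q)=N^{-1/2}\sum_{i=1}^NX_i.$$

Since $\tau$ has mean and variance $N$,

$$E'|N^{-1/2}\tau-n^{1/2}|\le1+N^{1/2}-n^{1/2}\le2n^{1/6}.$$

The independence of $\tau$ and $H$, together with (3.3), now gives

$$E'\|Y-n^{1/2}(H-Q)\|\le CLn^{-1/3}.\tag{4.2}$$

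Since $A$ is closed under $\wedge$, (3.1) shows that the entries of $\Sigma_Q$ and $\Sigma_F$ differ by at most $3\|Q-F\|$. The vector $t=n^{1/2}(g-Q)$ is fixed under $E'$. Using (4.2), Lemma 1 and (1.4) in that order, we find

$$\begin{aligned}E'w(n^{1/2}\|H-g\|)&\ge E'w(\|Y-t\|)-CLn^{-1/3}\\&\ge Ew(\|G-t\|)-CLn^{-1/6}-Cn^{1/6}\|Q-F\|\\&\ge Ew(\|G\|)-CLn^{-1/6}-Cn^{1/6}\|Q-F\|.\end{aligned}\tag{4.3}$$

In the last two lines the expectation is over $G$ only.

**3.** *The Bayes risk.* On $A$, the vector $Q$ is the conditional mean of $H$. Jensen's inequality and (3.3), now applied to the prior, give

$$E\|Q-F\|\le E\|H-F\|\le CLa^{-1/2}\le CLn^{-1/3}.$$

Take expectations in (4.3). The prior is carried by $\mathfrak F^c$, and $\|H-g\|\le\sup_z|H(z)-g(z)|$. The expectation of the left side is thus at most the maximum risk of the procedure over $\mathfrak F^c$. Since the procedure was arbitrary,

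$$R_n(w)\ge Ew(\|G\|)-CLn^{-1/6}.\tag{4.4}$$

By (4.1) and (4.4), $E_Fw(n^{1/2}D_n)\le R_n(w)+CLn^{-1/6}$ for every $F\in\mathfrak F^*$. Fact C and the inequality $L\le(2m\log n)^{3/2}$ give the upper bound in (1.3). The lower bound holds by definition. ∎

## 5. Completion of the proof of Theorem 1; truncation and smoothing.

It remains to approximate $W$ from below by a multiple of a member of $\mathcal W$. Fix $\epsilon>0$ and write $W_b(r)=W(\min(r,b))$.

Let $T\ge0$ be a random variable with $P\{T>r\}=\min(1,Ke^{-cr^2})$. By (1.2), $EW(T)<\infty$. The function $W-W_b$ is nonnegative and nondecreasing. Hence (1.1) and dominated convergence allow us to choose $b$ so that

$$E_F(W-W_b)(n^{1/2}D_n)\le E(W-W_b)(T)\le\epsilon\qquad(n\ge1,\ F\in\mathfrak F^*).\tag{5.1}$$

Extend $W_b$ to negative arguments by the value $W(0)$. It is then bounded, nondecreasing and uniformly continuous. Convolve it with an infinitely differentiable probability density supported in $[0,\eta]$. For small $\eta$ this gives a nonnegative nondecreasing function $w$, with bounded derivatives of every order, such that

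$$W_b-\epsilon\le w\le W\quad\text{on }[0,\infty).$$

Thus $R_n(w)\le R_n(W)$, while (5.1) and fact C give $\rho_n(W)\le\rho_n(w)+2\epsilon$. A positive multiple of $w$ belongs to $\mathcal W$, so Theorem 2 yields

$$0\le\rho_n(W)-R_n(W)\le\rho_n(w)-R_n(w)+2\epsilon=2\epsilon+o(1).$$

Since $\epsilon$ was arbitrary, $\rho_n(W)-R_n(W)\to0$.

Finally, choose $r_0$ with $W(r_0)>0$, and choose $F$ and $z$ with $F(z)=\tfrac12$. Then

$$\rho_n(W)\ge W(r_0)\,P_F\{n^{1/2}|S_n(z)-\tfrac12|\ge r_0\}.$$

The right side has a positive limit by the de Moivre–Laplace theorem. Hence $\rho_n(W)/R_n(W)\to1$. ∎

## 6. Remarks on the hypotheses.

A. The bound (1.1) entered only in (5.1). If $W$ is uniformly continuous, as it is when $W$ is bounded or $W(r)=r$, one may convolve $W$ itself. The derivatives of the convolution are still bounded, because the derivatives of the smoothing density have compact support and integral zero. For such $W$ the proof does not use (1.1) at all.

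B. For completeness we recall a standard argument showing that (1.1) holds for every $c<2$, with $K$ depending on $c$ and $m$. For independent random signs $\sigma_i$, the symmetrization inequality ([16], Lemma 6.3) gives

$$nE_FD_n\le2E\sup_z\Big|\sum_i\sigma_i1\{Z_i\le z\}\Big|.$$

Lévy's inequality ([16], Proposition 2.3) gives $E\max_k\|\sum_{i\le k}\xi_i\|\le2E\|\sum_{i\le n}\xi_i\|$ for independent symmetric vectors $\xi_i$ and any norm. Condition on the sample and order it by its last coordinate. Taking the norm to be the supremum over the other coordinates, we remove the last coordinate at the cost of a factor 2. After $m$ such steps only $E|\sum\sigma_i|\le n^{1/2}$ remains, so $n^{1/2}E_FD_n\le2^{m+1}$. Changing one observation changes $D_n$ by at most $1/n$. The bounded differences inequality [17] therefore gives

$$P_F\{n^{1/2}D_n\ge2^{m+1}+s\}\le e^{-2s^2}\qquad(s\ge0),$$

which implies the assertion.

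C. Section 3 of [2] mentions the difficulty of bounding the excess over the minimax risk when $m>1$. Theorem 2 gives such a bound for $w\in\mathcal W$. We have not evaluated its constant and do not claim that the exponent $1/6$ is best possible. The integral and other weight functions of Sections 6 and 7 of [2] are not treated here.
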